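# Orthogonal Irreducible Cartesian Tensor Decomposition under Index Symmetry and the Limits of Closed Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal irreducible Cartesian tensor (ICT) decompositions underlie equivariant linear layers and tensor methods in spectroscopy. For tensors without index symmetry, Shao et al. (2025) obtain them analytically by chaining Clebsch–Gordan (CG) matrices. For three-dimensional tensors of a prescribed Young symmetry, the same task is the $SU(3)\supset SO(3)$ missing label problem, which goes back to Elliott (1958). We prove that it has no closed-form orthogonal solution, in dimension three or in any higher dimension. Here a closed form is any function that is integral over the holonomic functions, which covers all nested sums of factorial ratios and all radicals of such sums.

This is one case of a complete classification. For an irreducible compact symmetric pair $(G,K)$, the irreducible representations of $G$ have closed-form real orthogonal decompositions under $K$ if and only if the pair is multiplicity-free. Among symmetric pairs, the formulas of Racah and of Gelfand and Tsetlin are therefore the only ones of their kind. The proof converts a closed-form unit vector into a solution of a Pell equation, shows that this solution is rational, and then excludes it geometrically.

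## 1 Introduction

Equivariant neural networks in physics and chemistry split their features into irreducible representations and mix those of the same type. For Cartesian tensors, the splitting is performed by ICT decomposition matrices,
$$\mathrm{vec}\big(\hat T^{(l;q)}\big)=H^{(l;q)}\,\mathrm{vec}(T),$$
where $l$ is the weight and $q$ numbers the copies of that weight. One wants the $H^{(l;q)}$ to be mutually orthogonal projectors, and one wants a formula for them. Shao et al. (2025) achieve both on the full tensor space of $\mathbb R^3$. Every step of their parentage scheme is multiplicity-free, so Racah's (1942) formula determines everything.

Two questions lie beyond that construction. First, physical tensors have index symmetries, and path matrices do not in general respect them. Decomposing the tensors of a given Young symmetry in $\mathbb R^n$ amounts to restricting an irreducible representation of $SU(n)$ to $SO(n)$. Even for $n=3$, the classical explicit bases are not orthogonal, and orthogonal ones are produced by Gram–Schmidt or by diagonalizing a matrix. Second, Shao et al. end by asking for closed-form CG coefficients for $SO(n)$ and for more general groups.

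Both questions concern restriction from a compact group $G$ to the fixed group $K$ of an involution. A negative answer is delicate, because it must rule out every choice of orthonormal basis in the multiplicity spaces. Multiplicity alone cannot be the reason, since the full tensor space has large multiplicities and still has a formula. We determine exactly when a formula exists; see Table 1.

| Problem | Pair $(G,K)$ | Earlier work | Real orthogonal closed form |
|---|---|---|---|
| Coupling two spins | $SU(2)^2,\ SU(2)$ | Racah (1942) | yes (classical) |
| Unitary and orthogonal chains | $SU(n+1),\ U(n)$ and $SO(n+1),\ SO(n)$ | Gelfand and Tsetlin (1950) | yes (classical) |
| Young-symmetric tensors in $\mathbb R^3$ | $SU(3),\ SO(3)$ | Elliott (1958) | no |
| Supermultiplets; tensors in $\mathbb R^4$ | $SU(4),\ SO(4)$ | Wigner (1937) | no |
| Five-dimensional quasispin | $SO(5),\ SO(3)\times SO(2)$ | Hecht (1967) | no |
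| Symplectic chain, $n\ge3$ | $Sp(n),\ Sp(n-1)\times Sp(1)$ | cf. Molev (1999) | no |
| Every other irreducible symmetric pair | | | no |

*Table 1: Existence of closed forms, up to local isomorphism. The negative entries follow from Theorem 14.*

This work makes three contributions.

- We prove that Young-symmetric Cartesian tensors have no closed-form orthogonal ICT decomposition in any dimension $n\ge3$ (Theorem 10 and Corollary 15).
- We classify the irreducible compact symmetric pairs that have closed-form real orthogonal decompositions (Theorem 14). This also answers the question about $SO(n)$ (Corollary 16).
- We give a criterion, checkable by hand, for a family of conics to have no closed-form point (Theorem 9).

Section 2 recalls the background and Section 3 defines closed forms. Section 4 proves the criterion and treats dimension three, and Section 5 gives the classification. Sections 6–8 cover related work, the scope of the results and conclusions. Proofs of the supporting lemmas are in Appendix A.

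## 2 Preliminaries

### 2.1 Symmetric Pairs and Highest Weight Vectors

We use the structure theory in Knapp (2002, Chapters V and VI). Let $G$ be compact and simply connected, let $\theta\neq1$ be an involution of $G$, and let $K$ be its fixed group. The pair is *irreducible* if $G$ is simple, or if $G=K\times K$ with $K$ simple and $\theta$ the swap. Fix a maximal torus of $K$. Its centralizer is a maximal torus of $G$.

For a positive root $\gamma$, choose mutually adjoint root vectors $X_\gamma^\pm$ such that $[X_\gamma^+,X_\gamma^-]$ acts on the weight $\mu$ by $(\mu,\gamma)$. An *adapted system* is a $\theta$-stable set of simple roots $\alpha_i$, together with lowering operators $X_i=X^-_{\alpha_i}$ such that
$$\theta X_i=X_{\sigma(i)}\ \text{ if }\sigma(i)\ne i,\qquad \theta X_i=\pm X_i\ \text{ if }\sigma(i)=i.$$
Here $\sigma$ is the induced permutation of the nodes. A fixed root is *compact* if $\theta$ acts on its root space by $+1$, and *noncompact* otherwise.

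Let $V_\lambda$ be the irreducible representation with unit highest weight vector $v$. A *word* is a vector $X_{i_1}\cdots X_{i_j}v$. Its *depth* is the restriction of $\alpha_{i_1}+\dots+\alpha_{i_j}$ to the torus of $K$. The restricted simple roots, one for each $\sigma$-orbit, are linearly independent.

Let $\mathcal M_\lambda(\beta)$ be the space of $K$-highest weight vectors of depth $\beta$. It consists of the combinations of words of depth $\beta$ that are orthogonal to the images of the lowering operators of $K$.

When the Dynkin labels of $\lambda$ are large, $V_\lambda$ agrees with the Verma module down to depth $\beta$. By the Poincaré–Birkhoff–Witt theorem, $\dim\mathcal M_\lambda(\beta)$ is then the dimension of the depth-$\beta$ part of $\mathrm{Sym}(\mathfrak p^-)$. Here $\mathfrak p^-$ is the space of lowering operators on which $\theta=-1$.

**Lemma 1 (Norms).** *Put $\chi(\eta)=(\lambda+\rho,\eta)-\frac12(\eta,\eta)$. If $u\in V_\lambda$ has $G$-weight $\lambda-\eta$, then*
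$$\chi(\eta)\|u\|^2=\sum_{\gamma>0}\|X_\gamma^+u\|^2.\tag{1}$$
*In particular, let $\eta=\alpha_1+\alpha_2$ with $(\alpha_1,\alpha_2)=-1$, and put $a=(\lambda,\alpha_1)>0$ and $b=(\lambda,\alpha_2)>0$. If $x=\langle u,X_2X_1v\rangle$ and $y=\langle u,X_1X_2v\rangle$ are real, then*
$$\|u\|^2=\frac{(x-y)^2+x^2/a+y^2/b}{a+b+1}.\tag{2}$$

### 2.2 Holonomic Functions

**Definition 2.** A function $f:\mathbb Z^r\to\mathbb C$ is *holonomic* if
$$\dim\operatorname{span}\{m^\nu f(m+\tau):\ \nu\in\mathbb N^r,\ \tau\in\mathbb Z^r,\ |\nu|+|\tau|\le N\}=O(N^r).\tag{3}$$

**Lemma 3 (Bernstein, 1972; Lipshitz, 1989; Zeilberger, 1990).** *Holonomic functions are closed under sums, products and integer affine substitutions. They are also closed under summation over a variable, provided that each sum is finite. A function of one variable is holonomic exactly when it satisfies a nontrivial linear recurrence with polynomial coefficients.*

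Exponentials, factorials of linear forms, and reciprocals of linear forms and of their factorials are thus holonomic. So are the indicator functions of linear inequalities and congruences, and all multiple sums of products of these.

## 3 Problem Formulation

### 3.1 Closed-Form Functions

An *orthant* is a set $\Omega\subset\mathbb Z^r$ of all points whose coordinates are sufficiently large multiples of a fixed positive integer.

**Definition 4.** A function $f:\Omega\to\mathbb C$ is *closed-form* if
$$f^j+h_1f^{j-1}+\dots+h_j=0\quad\text{on }\Omega$$
for some $j\ge1$ and some holonomic functions $h_1,\dots,h_j$.

Closed-form functions form a ring. This ring is closed under taking roots, with the branch chosen freely at each point, and under arbitrary finite case distinctions. It contains Racah's formula and every formula of the same shape with any number of summations.

We call a function *factored* if it is a quotient of products of rational affine-linear forms that are positive on $\Omega$. A factored function, its reciprocal and their square roots are all closed-form.

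### 3.2 Closed-Form Orthogonal Decompositions

An *orthogonal decomposition* writes each $V_\lambda$ as an orthogonal sum of $K$-irreducible subspaces. Its decomposition matrices $H$ are the orthogonal projectors onto these subspaces. It is *real* if every summand is stable under the complex conjugation of $V_\lambda$ that fixes all words. For $G=K\times K$, this is the usual convention that CG coefficients are real.

Reality does not depend on the adapted system. Indeed, two such conjugations differ by a phase and by a $\theta$-fixed element of the adjoint torus. The group of these elements is connected, because $\theta$ permutes a basis of the root lattice, so it comes from $K$.

**Definition 5.** A real orthogonal decomposition is *closed-form* if the following holds for every adapted system and every depth $\beta$. For each word $w$ of depth $\beta$, the coordinates $\langle u,w\rangle$ of the real unit highest weight vectors $u\in\mathcal M_\lambda(\beta)$ of the summands are closed-form functions of the Dynkin labels of $\lambda$ on some orthant.

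The signs of the vectors $u$ and the numbering of the copies do not matter. The requirement is deliberately weak. Since $\langle u,w\rangle^2=\langle w,Hw\rangle$, it concerns only a few matrix coefficients of $H$ near an extremal weight. For $G=SU(n)$, for example, it holds whenever $H$ has closed-form entries in the Gelfand–Tsetlin basis.

For Cartesian tensors, reality is automatic. Let $\mathcal S_\lambda(\mathbb R^n)\subset(\mathbb R^n)^{\otimes|\lambda|}$ be the image of a Young symmetrizer, with the Frobenius inner product. Its complexification is the representation $V_\lambda$ of $SU(n)$. An *orthogonal ICT decomposition* splits $\mathcal S_\lambda(\mathbb R^n)$ into mutually orthogonal $O(n)$-irreducible subspaces.

**Lemma 6.** *Orthogonal ICT decompositions of the spaces $\mathcal S_\lambda(\mathbb R^n)$ induce a real orthogonal decomposition for $(SU(n),SO(n))$.*

We call the ICT decompositions closed-form if the induced decomposition is closed-form.

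## 4 Orthogonal ICT Decomposition under Index Symmetry

### 4.1 The Theory and Method

We look at depths where the multiplicity is two. A real unit highest weight vector is then a point on a conic that depends on $\lambda$. Our aim is to show that this conic has no closed-form point.

Write $\mathbb F=\mathbb C(m_1,\dots,m_r)$, and let $\Lambda\subset\mathbb Z^r$ be a subgroup of finite index, acting on $\mathbb F$ by translations.

**Lemma 7.**
*1) The shifts of a holonomic function span a finite-dimensional $\mathbb F$-subspace of $\mathbb F\otimes_{\mathbb C[m]}\mathbb C^{\mathbb Z^r}$.*

*2) If $f\in\mathbb F$ satisfies (3) with $\tau$ restricted to $\Lambda$, then the denominator of $f$ is a product of linear polynomials.*

**Lemma 8 (Pell equation).** *Let $\mathcal R$ be a finitely generated $\mathbb F$-algebra without zero divisors. Suppose that $\Lambda$ acts on $\mathcal R$ by ring automorphisms extending the translations. Let $\Delta\in\mathbb C[m]$ be nonconstant and squarefree. If $T,Y\in\operatorname{Frac}\mathcal R$ are integral over $\mathcal R$ and $T^2-\Delta Y^2=1$, then $T,Y\in\mathbb F$.*

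Now let $\Delta$ be a product of pairwise non-proportional linear forms in $m_0,\dots,m_r$. A *wall* is the zero set of one of these forms. A hyperplane *splits* if $\Delta$ restricts to a nonzero square on it. Equivalently, it is not a wall and the factors of $\Delta$ become proportional in pairs on it.

**Theorem 9.** *Let $e,g$ be forms of degree $h\geq1$ in $m_0,\dots,m_r$, and let $F$ be a nonzero form of degree $2h$. Suppose that*
$$F(F-eg)=J^2\Delta,$$
*where $J$ is a form and $\Delta$ is a product of more than $2h$ pairwise non-proportional linear forms. Assume that*

*1) no hyperplane splits, and*

*2) on some wall, $J$ is not identically zero and $e,g$ restrict to nonzero coprime forms.*

*Put $m_0=1$. Then the equations*
$$ex^2+2\varphi xy+gy^2=1,\qquad \varphi^2=F\tag{4}$$
*have no closed-form solution $x,y,\varphi$ on any orthant.*

**Proof.** Suppose that there is a solution on an orthant $\Omega$.

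*Step 1: passing to a domain.* Extend $x,y,\varphi$ by zero outside $\Omega$, and multiply the holonomic coefficients $h_i$ of their monic equations by the indicator $1_\Omega$. Let $\mathcal A$ be the $\mathbb C[m]$-algebra generated by all shifts of these coefficients and of $1_\Omega$. Every element of $\mathcal A$ is holonomic, and $x,y,\varphi$ are integral over $\mathcal A$.

By Lemma 7, the algebra $\mathbb F\otimes\mathcal A$ is finitely generated over $\mathbb F$, so it has finitely many minimal primes. The idempotent $1_\Omega$ is nonzero in it, because $\Omega$ is Zariski dense. Choose a minimal prime that does not contain $1_\Omega$. Its stabilizer $\Lambda\subset\mathbb Z^r$ has finite index.

Let $\mathcal R$ be the quotient by this prime, let $L=\operatorname{Frac}\mathcal R$, and let $\mathcal R_0\subset\mathcal R$ be the image of $\mathcal A$. The quotient map is $\mathbb C[m]$-linear and commutes with $\Lambda$. Hence every element of $\mathcal R_0$ satisfies (3) for shifts in $\Lambda$.

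By the lying-over theorem, (4) has a solution $x,y,\varphi$ in a finite extension $L_1$ of $L$, with all three elements integral over $\mathcal R_0$. Put $k=[L_1:L]$.

*Step 2: a rational solution of a Pell equation.* Adjoin a formal symbol $\delta$ with $\delta^2=\Delta$, and write a bar for $\delta\mapsto-\delta$. In $L_1[\delta]$ put
$$\varepsilon=J\delta/\varphi,\qquad z=ex+(\varphi+\varepsilon)y,\qquad z'=gy+(\varphi-\varepsilon)x.$$
Then $\varepsilon^2=F-eg$, so $z$ and $z'$ are integral over $\mathcal R_0$. Equation (4) gives $z\bar z=e$ and $z'\bar z'=g$. Moreover $z'=(\varphi-\varepsilon)z/e$, so
$$\frac{z'^2}{g}=\omega\,\frac{z^2}{e},\qquad \omega=\frac{2F-eg-2J\delta}{eg}\in\mathbb F[\delta].$$

Take norms from $L_1[\delta]$ to $L[\delta]$. Write the norms of $z^2/e$ and $z'^2/g$ as $T+Y\delta$ and $T'+Y'\delta$. Then
$$T^2-\Delta Y^2=T'^2-\Delta Y'^2=1,\qquad T'+Y'\delta=\omega^k(T+Y\delta).\tag{5}$$

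The element $2e^kT$ is the sum of the norms of $z^2$ and $\bar z^2$, so it is integral over $\mathcal R_0$. The same holds for $2g^kT'$. Hence $T,T'$ are integral over $\mathcal R$, and by (5) so are $Y,Y'$. Lemma 8 shows that all four lie in $\mathbb F$.

*Step 3: locating the poles.* Write $e^kT=U/V$ in lowest terms. A monic equation of degree $j$ for $U/V$ over $\mathcal R_0$, multiplied by $V^{j-1}$, shows that $U^j/V\in\mathcal R_0$. By Lemma 7, $V$ is a product of linear polynomials.

Now homogenize, so that $T,T'$ have degree $0$ and $Y,Y'$ have degree $-\frac12\deg\Delta$. Every pole of $T$ lies on $e=0$ or on a hyperplane.

If $T$ had a pole along a hyperplane, then $\Delta(Y/T)^2=1-T^{-2}$ would restrict to $1$ there. The order of $\Delta$ along that hyperplane would be even, and the hyperplane would split. This contradicts condition 1), so $T$ has poles only on $e=0$. The same is true of $Y$, because $\Delta Y^2=T^2-1$ and $\Delta$ is squarefree. Likewise, $T'$ and $Y'$ have poles only on $g=0$.

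*Step 4: restriction to a wall.* Restrict (5) to the wall of condition 2). There $\delta^2=0$, and $T$, $T'$ and the $\delta$-free part of $\omega$ are constants $\pm1$. Comparing coefficients of $\delta$ gives
$$\pm Y\pm Y'=\frac{2kJ}{eg}.$$

On the wall, $eY$ therefore has poles only on $g=0$. By Step 3 it also has poles only on $e=0$. Coprimality makes it a polynomial. It is homogeneous of degree $h-\frac12\deg\Delta<0$, so it vanishes. The same argument applies to $gY'$. Thus $J$ vanishes on the wall, a contradiction. ∎

We say that a conic has *type $(e,g,F)$* if it becomes (4) after its two coordinates are multiplied by square roots of factored functions. Such a rescaling preserves closed forms. The hypotheses of Theorem 9 are unchanged by linear changes of $m_0,\dots,m_r$.

### 4.2 An Example: Tensors in Three Dimensions

The largest ICT weight in $\mathcal S_\lambda(\mathbb R^3)$ is $a+b$, where $a=\lambda_1-\lambda_2$ and $b=\lambda_2-\lambda_3$. The weight $a+b-2$ occurs twice when $a$ and $b$ are large.

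**Theorem 10.** *The spaces $\mathcal S_\lambda(\mathbb R^3)$ have no closed-form orthogonal ICT decomposition. In fact, not even one component of weight $a+b-2$ can be chosen in closed form.*

**Proof.** The involution exchanges $X_1$ and $X_2$, and the lowering operator of $SO(3)$ is $X_1+X_2$. Let $u$ be a real unit highest weight vector of weight $a+b-2$. Put $x=\langle u,X_2X_1v\rangle$ and $y=\langle u,X_1X_2v\rangle$.

Orthogonality to $(X_1+X_2)X_iv$ gives $\langle u,X_1^2v\rangle=-x$ and $\langle u,X_2^2v\rangle=-y$. We have $\|X_1^2v\|^2=2a(a-1)$ and $\|X_2^2v\|^2=2b(b-1)$. Together with (2), this yields
$$\frac{(x-y)^2+x^2/a+y^2/b}{a+b+1}+\frac{x^2}{2a(a-1)}+\frac{y^2}{2b(b-1)}=1.$$

With homogenizing variable $t$, this conic has type
$$e=2a^2+t(a+b-t),\qquad g=2b^2+t(a+b-t),\qquad F=4ab(a-t)(b-t),$$
and
$$eg-F=t(a+b-t)(a+b+t)(2a+2b-t).$$
Thus $h=2$, $J$ is constant, and $\Delta$ has eight factors. On the wall $a=0$, the forms $e=t(b-t)$ and $g=(2b-t)(b+t)$ are coprime.

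It remains to exclude split lines. The line $t=0$ is a wall, so put $t=1$. Consider an affine line that is not a wall. If $a+b$ is not constant on it, then $\Delta$ restricts to a polynomial of degree $7$ or $5$, which is not a square. On $a+b=c$, the restriction is a multiple of $a(a-1)(a-c)(a-c+1)$. This quartic is a square only for $c=1$, and that line is a wall. Theorem 9 now applies. ∎

## 5 Extension to General Symmetric Pairs

### 5.1 Five Local Configurations

Suppose that a depth is supported on a $\sigma$-stable set $S$ of nodes. Then only roots supported on $S$ enter the description of $\mathcal M_\lambda(\beta)$, and we may freeze the Dynkin labels outside $S$. It therefore suffices to find one small obstructed subdiagram in each pair.

| | Subdiagram $S$ | Depth $\beta$ | Smallest examples |
|---|---|---|---|
| I | adjacent nodes $\alpha_1,\alpha_2$ exchanged by $\sigma$ | $\alpha_1+\alpha_2$ | $SU(3),\ SO(3)$ |
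| II | adjacent nodes $\alpha_1,\alpha_2$ and their images $\alpha_1',\alpha_2'$, orthogonal to both | $\alpha_1+\alpha_2$ | $K\times K,\ K$ with $K$ of rank two |
| III | chain $\alpha_1,\alpha_2,\alpha_3$ with ends exchanged and $\alpha_2$ noncompact | $\alpha_1+\alpha_2$ | $SU(4),\ SO(4)$ |
| IV | fixed chain $\gamma_1,\alpha,\gamma_2$ with only $\alpha$ noncompact and squared lengths $2,2,2k$, where $k=1,2$ | $\gamma_1+2\alpha+\gamma_2$ | $SU(4),\ S(U(2)^2)$ and $Sp(3),\ Sp(2)\times Sp(1)$ |
| V | adjacent fixed nodes $\alpha,\gamma$ with only $\alpha$ noncompact and squared lengths $2,2/k$, where $k=2,3$ | $2\alpha+2\gamma$ | $Sp(2),\ U(2)$ and $G_2,\ SO(4)$ |

*Table 2: The five configurations. In each of them $\dim\mathcal M_\lambda(\beta)=2$ for large labels.*

**Lemma 11.** *Let $(G,K)$ be an irreducible symmetric pair that is not locally isomorphic to any $(SU(n+1),U(n))$ or $(SO(n+1),SO(n))$. Then some adapted system contains one of the configurations I–V.*

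Configurations IV and V need one more norm formula. Let $\mathfrak l$ be the sum of the copies of $\mathfrak{sl}_2$ attached to the compact nodes of $S$, and let $W$ be the $\mathfrak l$-module generated by $v$. Let $\mathfrak q$ have as orthonormal basis the $X^-_\eta$ with $\eta$ supported on $S$ and containing $\alpha$ exactly once.

For $u\in\mathcal M_\lambda(\beta)$, define $\tilde u\in\mathfrak q\otimes\mathfrak q\otimes W$ by
$$\langle\tilde u,X\otimes X'\otimes w\rangle=\langle u,XX'w\rangle.$$
Let $D$ be the operator on the last two factors that multiplies the summand of highest weight $\lambda-\eta$ by $\chi(\eta)$.

**Lemma 12.** *The tensor $\tilde u$ is $\mathfrak l$-highest and symmetric in its first two factors, and*
$$\chi(\beta)\|u\|^2=\langle\tilde u,D^{-1}\tilde u\rangle.$$

If $u$ has closed-form coordinates, then so does $\tilde u$ in the standard orthonormal weight basis. The bases used below differ from that basis by square roots of factored functions.

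We compute in the usual polynomial model of $\mathfrak{sl}_2$. The module of dimension $p+1$ consists of the polynomials of degree at most $p$, with $\|z^i\|^2=\binom pi^{-1}$. Highest weight vectors in a tensor product are the translation-invariant homogeneous polynomials. Setting two variables equal gives the component in the top summand of those two factors. We use the variables $z_1,z_2,z_0$ for the three factors of $\mathfrak q\otimes\mathfrak q\otimes W$.

### 5.2 The Five Conics

**Proposition 13.** *In each of the configurations I–V, no choice of real unit vectors $u\in\mathcal M_\lambda(\beta)$ has closed-form coordinates.*

**Proof.** Configuration I is the calculation in Theorem 10. For the others, we find the conic and check the hypotheses of Theorem 9.

**Configuration II.** Scale the inner product so that $(\alpha_1,\alpha_2)=-1$. Let $a,b,c,d$ be the products of $\lambda$ with $\alpha_1,\alpha_2,\alpha_1',\alpha_2'$. Put $A=a+b+t$ and $C=c+d+t$, where $t=1$ before homogenizing.

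Let $x=\langle u,X_1X_2'v\rangle$ and $y=\langle u,X_2X_1'v\rangle$. The vector $u$ is orthogonal to the images of $X_i+X_i'$. Hence its coordinates on $X_2X_1v$ and $X_1'X_2'v$ equal $-x$, and those on $X_1X_2v$ and $X_2'X_1'v$ equal $-y$. By (2),
$$\frac{(x-y)^2+x^2/a+y^2/b}{A}+\frac{(x-y)^2+x^2/d+y^2/c}{C}+\frac{x^2}{ad}+\frac{y^2}{bc}=1.$$
The type is
$$\begin{aligned}
e&=tAC+aA(d+t)+dC(a+t),\\
g&=tAC+bA(c+t)+cC(b+t),\\
F&=abcd(A+C)^2,\\
eg-F&=tAC(a+c+t)(b+d+t)(a+b+c+d+t).
\end{aligned}\tag{6}$$
So $h=3$, $J$ is a multiple of $A+C$, and $\Delta$ has ten factors. On the wall $a=0$,
$$e=tC(b+d+t),\qquad g=A(c+t)(b+c+d+t),\tag{7}$$
and these forms are coprime.

To check condition 1), substitute
$$(a,b,c,d,t)=(y_1+y_5,\ -y_3-y_5,\ -y_2-y_5,\ y_4+y_5,\ y_2+y_3).$$
Up to sign, the ten factors become the forms $y_i+y_j$, one for each edge of the complete graph on five vertices.

If $\ell=0$ splits, then every edge has a partner such that $\ell$ is a combination of their two forms with nonzero coefficients. Thus $\ell$ involves two, three or four of the $y_i$. If it involves three or four, both edges lie inside its support. If it involves two, both edges meet its support. In either case some edge has no partner, so no hyperplane splits.

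**Configuration III.** Let $a,b,c$ be the Dynkin labels, and put $A=a+b+t$ and $C=b+c+t$. The relevant lowering operators of $K$ are $X_1+X_3$ and $[X_1-X_3,X_2]$.

With $x=\langle u,X_2X_1v\rangle$ and $y=\langle u,X_2X_3v\rangle$, orthogonality gives
$$\langle u,X_1X_2v\rangle=-\langle u,X_3X_2v\rangle=(x-y)/2.$$
By (2),
$$\frac14\Big(\frac1A+\frac1C\Big)\Big((x+y)^2+\frac{(x-y)^2}{b}\Big)+\frac{x^2}{aA}+\frac{y^2}{cC}=1.$$
The type is
$$e=a(b+t)(A+C)+4tbC,\qquad g=c(b+t)(A+C)+4tbA,$$
$$F=ac(b-t)^2(A+C)^2,\qquad eg-F=4tbAC(a+2b+c)(a+c+2t).$$
So $h=3$, $J$ is a multiple of $(b-t)(A+C)$, and $\Delta$ has eight factors. On the wall $a=0$, the forms $e=4tbC$ and $g=(b+t)(2b+c)(c+2t)$ are coprime.

On a split plane, $t$ has a partner $\ell$, and the other six factors are proportional in pairs modulo $t$ and $\ell$. Up to the symmetry $a\leftrightarrow c$, there are five cases.

- If $\ell=a$, then $C$ is unpaired.
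- If $\ell=A$, then $c$ is unpaired.
- If $\ell=a+c+2t$, then $A$ is unpaired.
- If $\ell=a+2b+c$, then $a$ is unpaired.
- If $\ell=b$, then $a$ must pair with $A$, so the plane is $b=-t$. The last two factors become $a+c-2t$ and $a+c+2t$, which are unpaired.

Hence no plane splits.

**Configuration IV.** Put $P=(\lambda+\rho,\gamma_1)$, $R=(\lambda+\rho,\gamma_2)$ and $B=2(\lambda,\alpha)+P+R$. Here $\mathfrak q=\mathbb C^2\otimes\mathbb C^2$. The $\mathfrak l$-highest tensors of depth $\beta$ form a tensor product of two planes, one for each $\mathfrak{sl}_2$. On this space $2D=B+D_1\otimes1+1\otimes D_2$, where $D_1$ has eigenvalues $\pm P$ and $D_2$ has eigenvalues $\pm R$.

Each plane has an orthonormal basis consisting of a symmetric vector $(+)$ and an antisymmetric vector $(-)$. In the first plane, the antisymmetric vector $z_1-z_2$ has squared norm $2$. Its top component, on which $D_1=-P$, has squared norm $1+1/P$. The corresponding diagonal entry of $D_1$ is therefore $-1$. The second plane is treated in the same way, so
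$$D_1=\begin{pmatrix}1&\sqrt{P^2-1}\\ \sqrt{P^2-1}&-1\end{pmatrix},\qquad
D_2=\begin{pmatrix}k&\sqrt{R^2-k^2}\\ \sqrt{R^2-k^2}&-k\end{pmatrix}.$$

Let $s$ be the homogenizing variable, and substitute
$$(a,b,c,d,t)=(P+s,\ R-ks,\ P-s,\ R+ks,\ B-P-R),$$
with $A$ and $C$ as in configuration II. In the order $++,--,+-,-+$,
$$2D=\begin{pmatrix}t+a+d&0&\sqrt{bd}&\sqrt{ac}\\0&t+b+c&\sqrt{ac}&\sqrt{bd}\\ \sqrt{bd}&\sqrt{ac}&A&0\\ \sqrt{ac}&\sqrt{bd}&0&C\end{pmatrix}.$$

By Lemma 12, $\tilde u$ lies in the span of the first two basis vectors. The upper left block of $(2D)^{-1}$ is the inverse of the Schur complement
$$\frac1{AC}\begin{pmatrix}e&-\sqrt F\\-\sqrt F&g\end{pmatrix},$$
with $e,g,F$ as in (6). Since $eg-F$ is factored, the conic has type (6) after its coordinates are exchanged.

For $k=2$, the factors of $\Delta$ are the ten forms $P\pm s$, $R\pm ks$, $B\pm P\pm R$ and $B\pm s$. For $k=1$ we have $A=C=B$, and we divide $e,g$ by $B$ and $F$ by $B^2$. This leaves $h=2$ and the first eight factors.

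On the wall $P=-s$, formula (7) reads
$$e=C\,(B+s-R)(B+s+R),\qquad g=A\,(B-s-R)(B-s+R).$$
For $k=2$ we have $C=B+s$, $A=B-s$, and $J$ is a multiple of $B$. For $k=1$, the factors $A,C$ have been removed and $J$ is constant. So condition 2) holds.

Suppose first that the equation of a split plane does not involve $B$. The factors containing $B$ must then coincide in pairs.

- For $k=2$, one of $P+R$, $P-R$, $s$ must vanish and the other two must agree up to sign. These are two independent conditions, which is impossible on a plane.
- For $k=1$, the plane must be $P=0$ or $R=0$. Then $R\pm s$ or $P\pm s$, respectively, are unpaired.

Otherwise $B$ is a linear form in $P,R,s$ on the plane. Two factors containing $B$ must be proportional to $P\pm s$, and two others to $R\pm ks$. Among the four forms $B\pm P\pm R$, a pair free of $R$ and a pair free of $P$ always share a member. Hence $k=2$, one of the two pairs is $B\pm s$, and the other pair comes from those four forms. This leaves two cases.

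- If $B=\pm R+\xi s$, then $\{\xi+1,\xi-1\}=\{2,-2\}$, which is impossible.
- If $B=\pm P+\xi s$, then $\xi=0$. The other pair becomes $\pm R$, which is not proportional to $R\pm2s$.

Hence no plane splits.

**Configuration V.** Let $p$ be the Dynkin label at $\gamma$, and put
$$P=p+k-1,\qquad B=k(\lambda,\alpha)+P,\qquad j=k(k-1).$$
Here $\mathfrak q$ is irreducible of dimension $k+1$. The $\mathfrak l$-highest tensors of depth $\beta$ form a three-dimensional space. On it, $kD$ has the eigenvalues $B-P$, $B+1$ and $B+P$, corresponding to $\eta=\alpha+i\gamma$ for $i=0,1,2$.

The symmetric tensors are the orthogonal complement of
$$\psi=(z_1-z_0)^2-(z_2-z_0)^2,\qquad\|\psi\|^2=\frac{4(p+2k-2)}{pk(k-1)}.$$
The component of $\psi$ with $i=0$ is found by setting $z_2=z_0$. The component with $i=2$ lies along $(z_2-z_0)^2$, whose inner product with $\psi$ is $-\frac12\|\psi\|^2$. In the product of the modules of dimensions $p+1$ and $q+1$,
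$$\|(z-z')^2\|^2=\frac{2(p+q-1)(p+q-2)}{p(p-1)q(q-1)}.$$
The squared components of $\psi/\|\psi\|$ are therefore
$$w_0=\frac{P^2+P-j}{2P(P+1)},\qquad w_2=\frac{P^2-P-j}{2P(P-1)},\qquad w_1=1-w_0-w_2=\frac j{P^2-1}.$$

Let $x_i$ be the product of the $i$th components of $\tilde u$ and $\psi/\|\psi\|$. By Lemma 12, $x_0+x_1+x_2=0$ and $\sum_i x_i^2/U_i$ is a factored function, where
$$U_0=(P-1)(P^2+P-j)(B-P),\qquad U_1=2jP(B+1),$$
$$U_2=(P+1)(P^2-P-j)(B+P).$$
Eliminate $x_1$, and write $U_0+U_1=(P+1)e$ and $U_1+U_2=(P-1)g$. With homogenizing variable $s$, the type is
$$e=P(P-s)(B-P)+js^2(B+P),\qquad g=P(P+s)(B+P)+js^2(B-P),$$
$$F=(P^2-k^2s^2)\big(P^2-(k-1)^2s^2\big)(B^2-P^2),\qquad eg-F=4js^2P^2B(B+s).$$

So $h=3$, $J$ is a multiple of $sP$, and $\Delta=FB(B+s)$ has eight factors. On the wall $B=-s$, the roots $P/s$ of $e$ are $1,k-1,-k$, and those of $g$ are $-1,1-k,k$. These sets are disjoint, so condition 2) holds.

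On a line whose equation does not involve $B$, the forms $B$, $B+s$ and $B\pm P$ cannot coincide in pairs, since that would force $P=s=0$.

On any other line, write $B=\xi P+\zeta s$. If the line splits, then $B-P$, $B$ and $B+P$ are proportional to three different forms among $P\pm ks$ and $P\pm(k-1)s$. The numbers $(\xi-1)/\zeta$, $\xi/\zeta$ and $(\xi+1)/\zeta$ then form an arithmetic progression inside $\{\pm1/k,\pm1/(k-1)\}$. For $k=2,3$ there is no such progression. Hence no line splits. ∎

### 5.3 The Classification

**Theorem 14.** *For an irreducible compact symmetric pair $(G,K)$, the following are equivalent.*

*1) There is a closed-form real orthogonal decomposition.*

*2) Every irreducible representation of $G$ is multiplicity-free under $K$.*

*3) The pair is locally isomorphic to some $(SU(n+1),U(n))$ or $(SO(n+1),SO(n))$.*

**Proof.** Lemma 11 and Proposition 13 show that 1) implies 3). The classical branching rules show that 3) implies 2).

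Assume 2). The decomposition is then unique, and hence real. If $u$ spans $\mathcal M_\lambda(\beta)$, then $\langle u,w\rangle^2=\langle w,\Pi w\rangle$, where $\Pi$ is the orthogonal projector onto the $K$-highest weight vectors.

By Asherova, Smirnov and Tolstoy (1979), on a dominant weight $\mu$ the operator $\Pi$ is an ordered product, over the positive roots $\gamma$ of $K$, of the series
$$\sum_{i\ge0}\frac{(-1)^i(Z_\gamma^-)^i(Z_\gamma^+)^i}{i!\prod_{l=1}^i\big(\langle\mu+\rho_K,\gamma^\vee\rangle+l\big)}.$$
Here $Z^\pm_\gamma$ are the standard $\mathfrak{sl}_2$ generators for $\gamma$. At a fixed depth only boundedly many terms act, and inner products of words are polynomials in $\lambda$. So $\langle w,\Pi w\rangle$ is a rational function with factored denominator, and 1) follows. ∎

**Corollary 15.** *For $n\ge2$, the spaces $\mathcal S_\lambda(\mathbb R^n)$ have a closed-form orthogonal ICT decomposition if and only if $n=2$.*

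**Proof.** Apply Lemma 6 and Theorem 14 to $(SU(n),SO(n))$, which satisfies 3) only for $n=2$. ∎

**Corollary 16.** *A compact simple Lie group has closed-form real orthonormal CG coefficients if and only if it has rank one. In particular, $SO(n)$ has none for $n\ge5$, however the multiplicities are resolved.*

**Proof.** Apply Theorem 14 to $(K\times K,K)$. Orthants allow us to use only labels divisible by a fixed integer, so the conclusion also holds for groups that are not simply connected. ∎

## 6 Related Works

ICT decompositions of fixed rank were developed by Coope et al. (1965), Andrews and Ghoul (1982) and Bonvicini (2024). The path matrices of Shao et al. (2025) handle every rank. Joint permutation and rotation couplings are also used in atomistic machine learning (Goff and Thompson, 2026).

For $SU(3)\supset SO(3)$, Elliott (1958) and Bargmann and Moshinsky (1961) gave explicit non-orthogonal bases, and Vergados (1968) orthogonalized Elliott's basis. Another approach diagonalizes a labelling operator (Judd et al., 1974; Rowe and Thiamova, 2007; Crampé et al., 2021b). The closest earlier negative statement goes back to Racah (1964). It concerns the eigenvalues of such operators, whereas our results concern every real orthonormal basis, however it is defined.

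For unitary CG coefficients, Biedenharn et al. (1967) proposed a canonical resolution of the multiplicity. Draayer and Akiyama (1973) and Alex et al. (2011) gave algorithms. Crampé et al. (2021a, 2021b) found that the labelling operators of the two $SU(3)$ problems share one form. The reappearance of (6) in configuration IV is a phenomenon of the same kind.

Our use of holonomic functions to model formulas follows Zeilberger (1990). Part 2) of Lemma 7 is a version of a theorem of Abramov and Petkovšek (2002); see also Chen and Koutschan (2019). Lemma 8 is in the spirit of results on invertible solutions of linear differential and difference equations (Harris and Sibuya, 1985; van der Put and Singer, 1997), and its last step is standard in difference Galois theory. Divisors that split in a double cover are a known tool in the topology of plane curves (Artal Bartolo and Tokunaga, 2004).

## 7 Discussion

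### 7.1 Relation to Path Matrices

Theorem 9 also shows why the parentage scheme succeeds. Couple three spins with Dynkin labels $a,b,c$. This pair is not symmetric, and the multiplicity at depth one is two. The conic is
$$x^2/a+y^2/b+(x+y)^2/c=1,$$
with $e=a+c$, $g=b+c$, $F=ab$ and $\Delta=abc(a+b+c)$.

Every hypothesis of Theorem 9 holds except condition 1): the hyperplanes $a+b=0$, $a+c=0$ and $b+c=0$ split. These are exactly the denominators introduced by the intermediate weight in the three coupling orders. The five configurations of Table 2 have no such hyperplanes.

### 7.2 Scope of the Results

Division by an arbitrary polynomial or sum is not a closed-form operation. Gram–Schmidt solves (4) by $x=1/\sqrt e$ and $y=0$, where $e$ is a quadric or a cubic in our configurations. Our results show that no rotation of the basis and no number of extra summations or radicals can remove all such denominators. They do not exclude unnormalized orthogonal bases whose norms fail to factor, and they place no restriction on numerical algorithms.

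Reality is automatic for real Cartesian tensors and is the standard convention elsewhere, but the proof needs it. We make no claim about non-real decompositions. We also leave open whether, for a non-symmetric subgroup, a closed form always requires a chain of multiplicity-free steps.

## 8 Conclusion

Among irreducible compact symmetric pairs, closed-form real orthogonal decompositions exist exactly in the multiplicity-free cases found by Racah and by Gelfand and Tsetlin. In particular, the analytical ICT decomposition of the full tensor space has no counterpart for tensors with Young symmetry in dimension three or higher. An equivariant layer on such tensors must give up orthonormality, keep redundant parameters, or use an operation outside the closed-form class, such as Gram–Schmidt.

## Appendix A. Proofs

**Proof of Lemma 1.** On the weight $\mu$, the Casimir operator equals $(\mu+2\rho,\mu)+2\sum_{\gamma>0}X_\gamma^-X_\gamma^+$. On $V_\lambda$ it is the scalar $(\lambda+2\rho,\lambda)$. Taking $\mu=\lambda-\eta$ gives (1).

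For (2), we have $\chi(\eta)=a+b+1$, $\|X_1v\|^2=a$ and $\|X_2v\|^2=b$. The bracket $[X_1,X_2]$ is a normalized root vector, because $(\alpha_1,\alpha_2)=-1$. The roots $\alpha_2$, $\alpha_1$ and $\alpha_1+\alpha_2$ thus contribute $x^2/a$, $y^2/b$ and $(x-y)^2$. ∎

**Proof of Lemma 6.** Choose a unitary basis $w_1,\dots,w_n$ of $\mathbb C^n$ with $\bar w_i=w_{n+1-i}$. Up to signs, the matrix units $E_{i+1,i}$ in this basis form an adapted system.

The antilinear map fixing all $w_i$ fixes all words, once the phase of $v$ is chosen suitably. It is ordinary conjugation followed by the real orthogonal map $w_i\mapsto w_{n+1-i}$. It therefore preserves the complexification of every real $O(n)$-invariant subspace.

The complexification of a real $O(n)$-irreducible subspace is either irreducible under $SO(n)$ or a sum of two inequivalent irreducibles. The antilinear map preserves highest weights, so it preserves each of these summands. ∎

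**Proof of Lemma 7.** 1) If $j$ shifts of $f$ are linearly independent over $\mathbb F$, then the dimension in (3) is at least $jN^r/r!-O(N^{r-1})$. So $j$ is bounded.

2) Write $f=U/V$ in lowest terms, and let $\pi$ be an irreducible factor of $V$. Let $\Lambda_\pi\subset\Lambda$ be the group of translations fixing $\pi$, and let $s$ be the rank of $\Lambda/\Lambda_\pi$.

The $\tau$ for which $\pi(m+\tau)$ divides $V$ lie in finitely many cosets of $\Lambda_\pi$. We can therefore choose at least $c_1N^s$ shifts of size at most $N$ such that, for chosen $\tau,\tau'$, the polynomial $\pi(m+\tau)$ divides $V(m+\tau')$ only when $\tau=\tau'$.

For each chosen $\tau$, take at least $c_2N^{r-1}$ monomials of degree at most $N$ that are linearly independent modulo $\pi(m+\tau)$. Here $c_1,c_2>0$ are constants. The resulting functions $m^\nu f(m+\tau)$ are linearly independent, as their poles along the hypersurfaces $\pi(m+\tau)=0$ show.

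By (3), $s\le1$. So $\pi$ is constant along $r-1$ independent directions and is a polynomial in one linear form. Being irreducible over $\mathbb C$, it is linear. ∎

**Proof of Lemma 8.** Replace $\mathcal R$ by its normalization, which is finitely generated and $\Lambda$-stable. Embed $\operatorname{Spec}\mathcal R$ as an open subset of a normal projective variety over $\mathbb F$. The complement contains finitely many prime divisors. Their residue fields are finitely generated over $\mathbb F$, so together they contain only finitely many quadratic extensions of $\mathbb F$.

Suppose that $T$ is transcendental over $\mathbb F$. For each $\tau\in\Lambda$, the translate $T_\tau\in\mathcal R$ is also transcendental, so it has a pole along one of these divisors. There $Y_\tau$ has a pole of the same order, and
$$(T_\tau/Y_\tau)^2=\Delta(m+\tau)+Y_\tau^{-2}.$$
Thus $\Delta(m+\tau)$ is a square in that residue field.

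Cosets of finite-index sublattices are Zariski dense, so the hypersurface $\Delta=0$ has infinitely many different translates. The polynomials $\Delta(m+\tau)$ therefore define infinitely many quadratic extensions of $\mathbb F$, a contradiction.

Hence $T$ and $Y$ lie in the algebraic closure $\mathbb F_1$ of $\mathbb F$ in $\operatorname{Frac}\mathcal R$. This is a finite $\Lambda$-stable extension. Its branch locus in $\mathbb C^r$ is a proper Zariski closed set invariant under $\Lambda$, and so it is empty. Since $\mathbb C^r$ is simply connected, $\mathbb F_1=\mathbb F$. ∎

**Proof of Lemma 11.** Suppose first that $\sigma\ne1$.

- If $G=K\times K$, then configuration II occurs unless $K$ has rank one. In that case the pair is locally $(SO(4),SO(3))$.
- Type $A_{2n}$ contains configuration I.
- Types $A_{2n-1}$ with $n\ge3$, and $E_6$, contain configuration II.
- In type $D_n$ with $n\ge3$, the group $K$ is locally $SO(2p+1)\times SO(2q+1)$ with $p+q=n-1$. The case $pq=0$ is excluded. Otherwise, order the coordinates so that $\varepsilon_{n-2}$ and $\varepsilon_{n-1}$ belong to different factors. The node $\varepsilon_{n-2}-\varepsilon_{n-1}$ is then noncompact, which gives configuration III.

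Now let $\sigma=1$. The signs of $\theta$ on the root spaces define a nontrivial character of the root lattice, and every simple system is adapted. We use two facts. The Weyl group is transitive on the roots of each length, so a noncompact root can be placed at any node of its length. Reflection in a noncompact node changes the sign of every neighbour that is not longer than it.

- In type $A$, we have $K=S(U(p)\times U(q))$. The standard system contains configuration IV unless $\min(p,q)=1$, which is excluded.
- In types $D_n$ with $n\ge4$, and $E_n$, make the branch node noncompact. Two of its three neighbours have the same sign. After a reflection if necessary they are compact, which gives configuration IV with $k=1$.
- Suppose that there are two root lengths and that some long root is noncompact. Place it at the multiple bond and make its short neighbour compact. This gives configuration V.
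- Suppose that there are two root lengths and that all long roots are compact. Type $G_2$ is impossible, because its long roots span a sublattice of index three. In type $B_n$ with $n\ge2$, all short roots are noncompact, and the pair is the excluded $(SO(2n+1),SO(2n))$. In types $C_n$ with $n\ge3$, and $F_4$, place a noncompact short root at the double bond and make its short neighbour compact. This gives configuration IV with $k=2$. ∎

**Proof of Lemma 12.** The map $u\mapsto\tilde u$ is the adjoint of an $\mathfrak l$-equivariant multiplication map, so $\tilde u$ is $\mathfrak l$-highest. The brackets $[\mathfrak q,\mathfrak q]$ are lowering operators of $K$, so $\tilde u$ is symmetric.

Compact raising operators kill $u$. Hence only the roots $\eta$ belonging to $\mathfrak q$ contribute to (1), and
$$\chi(\beta)\|u\|^2=\sum_\eta\|u_\eta\|^2,\qquad u_\eta=X_\eta^+u\in\mathfrak qW.$$

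For $u'\in\mathfrak qW$, define $\tilde u'\in\mathfrak q\otimes W$ by $\langle\tilde u',X\otimes w\rangle=\langle u',Xw\rangle$. If $u'$ is $\mathfrak l$-highest of weight $\lambda-\eta'$, then (1) gives $\chi(\eta')\|u'\|^2=\|\tilde u'\|^2$.

The module $\mathfrak q\otimes W$ is multiplicity-free. Schur's lemma therefore gives $\|u'\|^2=\langle\tilde u',D^{-1}\tilde u'\rangle$ for every $u'$. The claim follows because $\tilde u=\sum_\eta X_\eta^-\otimes\tilde u_\eta$. ∎
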